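# Cross-Validation with Many Change-Points: Consistency and the Probability of Overestimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation chooses the number of change-points without a penalty, a threshold or a variance estimate. Existing guarantees either rest on unverified conditions on the detection algorithm or allow fewer than $\log\log n$ change-points. We remove both restrictions for least-squares segmentation of a Gaussian sequence. Odd–even cross-validation is consistent for any number of change-points up to order $n/\log n$, with no cap on the number of candidates. For bounded jumps, the required signal strength is of the minimax order. We bound the probability of overestimation uniformly and show that its logarithmic decay cannot be avoided. The obstacle is that a superfluous change-point can improve prediction by repairing a misplaced one. Such repairs are only logarithmically rare under Gaussian noise. Under i.i.d. sub-Gaussian noise, they can cause overestimation with probability tending to one.

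## 1 Introduction

Choosing the number $K$ of change-points is the main tuning problem in change-point analysis. Penalized and multiscale methods solve it under nearly minimal signal conditions, provided that they are calibrated to the noise (Frick, Munk, and Sieling 2014; Wang, Yu, and Rinaldo 2020; Verzelen et al. 2023). Cross-validation avoids this calibration (Arlot and Celisse 2011). Zou, Wang, and Li (2020) proposed to segment the odd-indexed observations and score the result on the even-indexed ones. They observed that a spurious change-point is placed where the training noise is most extreme, which makes it costly in validation.

Chen et al. (2024) found that this criterion still tends to overshoot, and asked how the probability of overestimation can be controlled. Their Theorem 1 gives such control under an ordering condition: almost surely, no fit with more than $K$ change-points has smaller prediction error than the fit with $K$. They check the condition in special configurations with at most one true change. Lower confidence bounds for $K$ are available by other routes (Frick, Munk, and Sieling 2014; Hore and Ramdas 2026), but these do not tell us whether cross-validation itself is right.

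The closest result with verified conditions is Theorem 3 of Pein and Shah (2025). It treats least squares, sub-Gaussian errors and a modified criterion. It requires $K\log^2K=o(\log\log n)$, and the largest candidate $p_n$ must satisfy $p_n\log p_n=o\{(\log\log n)^2\}$. It also requires the spacing times the squared standardized jump to be of larger order than $K\log^2n$. Pein and Shah suggested that these restrictions come from the proof and not from cross-validation.

We study the original squared-error criterion and find that the answer depends on the noise. A heuristic calculation with unit-variance Gaussian errors shows why. The best spurious split lowers the training loss by about $2\log K$. Meanwhile, the worst of $K$ misplaced change-points contributes about $8\log K$ to the prediction error. One extra point can put a half-height plateau on that misplaced stretch. This *repair* also lowers the training loss by about $2\log K$, but it *improves* prediction by about $6\log K$. Repairs and spurious splits therefore tie to first order, and consistency depends on lower-order terms.

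Our contributions are as follows.

- **Consistency without growth restrictions.** Under Gaussian noise, $K$ may be of order $n/\log n$ and every candidate size may be searched. For bounded jumps, the signal requirement drops from $K\log^2n$ to $\log n$.
- **The probability of overestimation.** We prove that the ordering condition holds with probability tending to one, and we bound the probability of overestimation uniformly. An example shows that the bound has the right logarithmic form.
- **Failure under sub-Gaussian noise.** Contaminating a vanishing fraction of the errors can make sample-splitting overestimate with probability tending to one.

**Notation.** Intervals are sets of integers $I=(a,a']$, with endpoints $a,a'$, and $\bar y_I$ is the mean of $y$ on $I$. A partition $T\subset\{1,\dots,n-1\}$ cuts $(0,n]$ into *pieces*. Let $P_T$ be the projection onto vectors that are constant on each piece, and let $R(T)=\|Y-P_TY\|^2$. The CUSUM of adjacent intervals $I,I'$ is $\{|I||I'|/(|I|+|I'|)\}^{1/2}(\bar Y_{I'}-\bar Y_I)$. Separating the two intervals lowers $R$ by its square.

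## 2 Methodology

### 2.1 The problem

We observe
$$\xi_i=\beta_k+\sigma\varepsilon_i,\qquad \tau_k^*<i\le\tau_{k+1}^*,\quad k=0,\dots,K,\tag{1}$$
where $\tau_0^*=0$, $\tau_{K+1}^*=2n$, and the errors are i.i.d. with mean zero. The standardized jumps are $\Delta_k=|\beta_k-\beta_{k-1}|/\sigma$. All parameters are unknown and may depend on $n$.

**Problem.** Bound the probability that cross-validation misses $K$, uniformly over signals, without assuming anything about the fitted segmentations.

### 2.2 Cross-validation procedure

Put $Y_i=\xi_{2i-1}$ and $Y_i'=\xi_{2i}$ for $i\le n$. Let $\widehat T_s$ minimize $R(T)$ over $|T|=s$. It can be computed by dynamic programming (Auger and Lawrence 1989). With $\widehat\mu_s=P_{\widehat T_s}Y$, define
$$\mathrm{CV}(s)=\|Y'-\widehat\mu_s\|^2,\qquad \widehat K_{\rm CV}=\operatorname*{argmin}_{0\le s\le p_n}\mathrm{CV}(s).\tag{2}$$
This is the *sample-splitting* criterion. The *two-fold* criterion adds the same quantity with $Y$ and $Y'$ exchanged.

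## 3 Theoretical analysis

**Assumption 1** (*Signal*). For $k=1,\dots,K$:

(i) $\min(\tau_k^*-\tau_{k-1}^*,\ \tau_{k+1}^*-\tau_k^*)\,\min(\Delta_k^2,1)\ge A\log n$;

(ii) $\Delta_k\le M$ if $\tau_k^*$ is odd.

For bounded jumps, (i) matches up to a constant the boundary below which consistent localization is impossible (Wang, Yu, and Rinaldo 2020, Lemma 1). Some restriction like (ii) is needed, because very large jumps at odd locations defeat squared-error cross-validation (Pein and Shah 2025, Theorems 1 and 2).

**Theorem 1.** *For every $M>0$ there are constants $A,C,c>0$ with the following property. Suppose that the errors are $N(0,1)$, Assumption 1 holds, $n\ge3$ and $0\le K\le p_n\le n-1$. Then both criteria satisfy*
$$\mathbb P(\widehat K_{\rm CV}<K)\le\frac Cn,\qquad \mathbb P(\widehat K_{\rm CV}>K)\le\frac{C}{\{\log(K+\log n)\}^{c}}.\tag{3}$$

**Remark 1.** With $\mu'=\mathbb EY'$, the ordering condition of Chen et al. (2024) reads
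$$\|\widehat\mu_K-\mu'\|^2\le\|\widehat\mu_s-\mu'\|^2\quad\text{for all }s>K.\tag{4}$$
Theorem 2 in Appendix A shows that (4) fails with probability at most the second bound in (3). Their target is $\mathbb P(\widehat K_{\rm CV}-K>U)\le\alpha+o(1)$ for a data-driven margin $U$. Under our assumptions it holds for every $U\ge0$.

**Proposition 1.** *Use the sample-splitting criterion with $p_n=n-1$. Each statement below holds for some sequence of signals whose change-points are even and which satisfies Assumption 1, for any fixed $A$, when $n$ is large.*

*(i) The errors are $N(0,1)$, $K\asymp n/\log^5n$, and $\mathbb P(\widehat K_{\rm CV}>K)\ge(\log n)^{-11}$ for large $n$.*

*(ii) The errors are i.i.d. and symmetric, with a law depending on $n$, variance tending to one and uniformly bounded sub-Gaussian norm, and $\mathbb P(\widehat K_{\rm CV}>K)\to1$.*

*The same conclusions hold for the probability that (4) fails.*

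By (i), the logarithm in (3) cannot be replaced by a power of $K$, and (4) does not hold almost surely. By (ii), Theorem 1 does not extend to the sub-Gaussian class. That example is not intrinsically hard, since a suitable penalty of order $\log n$ recovers $K$ there (Wang, Yu, and Rinaldo 2020, Theorem 3).

## 4 Discussion

For Gaussian data with bounded jumps, cross-validation counts change-points under the same order of signal strength as least squares with a calibrated $\log n$ penalty. Its weak point is that prediction rewards hedging over an uncertain location. When there are many change-points, the tails of the noise determine how often this happens.

We have not optimized $A$ or $c$. Our results concern univariate means, exact least squares and the odd–even split. They do not cover the modified criteria of Pein and Shah (2025), or greedy algorithms. Proposition 1(ii) uses growing jumps and an error law that depends on $n$. Whether Theorem 1 holds for bounded jumps and a fixed light-tailed law remains open.

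## A General results

Take $\sigma=1$. Let $Y=\mu+\varepsilon$ be either half of the sample, and let $\mu'$ be the mean of the other half. Put $\Lambda=\log(K+\log n)$ and
$$D_s=\|\widehat\mu_s-\widehat\mu_K\|^2,\qquad E_s=\|\widehat\mu_s-\mu'\|^2-\|\widehat\mu_K-\mu'\|^2 .$$

**Theorem 2.** *Under the assumptions of Theorem 1:*

*(i) With probability at least $1-C/n$, every $s<K$ has $E_s\ge D_s/2$ and $D_s\ge64\log n$.*

*(ii) With probability at least $1-C\Lambda^{-c}$, every $s>K$ has $E_s\ge D_s/2$. On the same event, $D_{K+1}\ge c\Lambda$ and $D_{K+u}\ge cu\log(en/u)$ for all $u\ge2$.*

## B Auxiliary lemmas

We take $A$ large and then $n$ large, absorbing small $n$ into the final constant. Within the proofs, unnamed constants $C,c$ do not depend on $A$. We use Slepian's lemma, Dudley's entropy bound and Gaussian concentration in their standard forms (Boucheron, Lugosi, and Massart 2013).

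Let $\tau_k$ be the change-points of $\mu$. Those of $\mu'$ differ by at most one, and only where $\Delta_k\le M$. *Segment* $k$ is $(\tau_k,\tau_{k+1}]$, with length $\lambda_k$. After dividing $A$ by 3, Assumption 1(i) holds for these lengths. In particular, $(K+1)\log n\le n$. Put
$$\gamma=A^{-1/5},\qquad H_k=\sqrt A\log n/\Delta_k^2,\qquad \mathcal H_k=\{t:|t-\tau_k|\le H_k\}.$$
We set $\Delta_0=\Delta_{K+1}=\infty$, treat $0$ and $n$ as fixed points of every partition, and ignore indices that are out of range.

Let $Z_I=|I|^{1/2}\bar\varepsilon_I$ and $\mathcal E=\{\max_IZ_I^2\le6\log n\}$. Then $\mathbb P(\mathcal E^c)\le1/n$. On $\mathcal E$, if $I$ has endpoints in $[\tau_k-H_k,\tau_{k+1}+H_{k+1}]$ and $|I|\ge\lambda_k/5$, then
$$|\bar\mu_I-\beta_k|+|\bar\varepsilon_I|\le\gamma\min(\Delta_k,\Delta_{k+1},1).\tag{5}$$
Indeed, Assumption 1(i) bounds each term by $CA^{-1/2}$ times this minimum.

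If two adjacent pieces keep levels $g,g'$ while their common endpoint $t$ moves, the residual sum of squares is a constant plus
$$2(g'-g)\sum_{i\le t}\{Y_i-(g+g')/2\}.\tag{6}$$
At the fitted levels, each point of $\widehat T_s$ minimizes (6) between its neighbors.

Let $r_k(I)$ be the distance from $\tau_k$ to the farther endpoint of $I$, and put
$$\Omega_k=\max_I\{Z_I^2-\Delta_k^2r_k(I)/200\}_+ .$$
At most $4r$ intervals have $r_k(I)=r$, so $\mathbb P(\Omega_k>x)\le C\Delta_k^{-4}e^{-x/2}$. The first lemma plays the role of Theorem 5 of Pein and Shah (2025).

**Lemma 1.** *On $\mathcal E$, for every $s\ge K$ and every $k$, the point of $\widehat T_s$ nearest to $\tau_k$ lies in $\mathcal H_k$ and within $120\,\Omega_k/\Delta_k^2$ of $\tau_k$.*

**Proof.** Let $T$ meet every $\mathcal H_j$, and let its point $t$ nearest to $\tau_k$ be at distance $d>0$. We claim that moving $t$ to $\tau_k$ raises $R$ by at most
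$$12\,\Omega_k-d\Delta_k^2/10.\tag{7}$$
Say $t<\tau_k$, with neighbors $t^\pm$. Put $I_1=(t^-,t]$, $I_2=(t,\tau_k]$ and $I_3=(\tau_k,t^+]$, so that $|I_3|\ge d$. Each interval lies in one segment or is covered by (5). Also $\min(d,|I_j|)\bar\varepsilon_{I_j}^2\le z^2:=\Omega_k+d\Delta_k^2/100$. Inserting $\tau_k$ therefore gains at least $\{(1-\gamma)\Delta_k\sqrt{d/2}-2z\}_+^2$. Deleting $t$ then costs at most $(\gamma\Delta_k\sqrt d+2z)^2$. This gives (7).

We now show, by downward induction from $s=n-1$, that $\widehat T_s$ meets every $\mathcal H_k$, and that $R(\widehat T_{s-1})-R(\widehat T_s)\le156\log n$ if $s>K$.

Suppose that $\widehat T_s$ misses $\mathcal H_k$, and let $d=\lfloor H_k\rfloor+1$. Adding $\tau_k$ and $\tau_k\pm d$ gains at least $(\Delta_k\sqrt{d/2}-\sqrt{12\log n})^2$. This exceeds $3\cdot156\log n$, contrary to the induction hypothesis.

If $s>K$, choose a nearest point to each $\tau_k$. A further point lies strictly inside some segment. Move the two chosen points to the ends of that segment and delete the further point. By (7), this costs at most $(72+72+12)\log n$. The induction is complete, and the last assertion follows from (7) and optimality. ∎

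For $1\le k\le K$, take the $\lfloor\lambda_{k-1}/4\rfloor$ errors up to $\tau_k$ and the $\lfloor\lambda_k/4\rfloor$ errors after it. Center each block at its own mean. Let $S_k^\pm(d)$ be the sum of the $d$ centered errors nearest to $\tau_k$ on either side, and put
$$W_k=W_k(\varepsilon)=\max_{\pm,\,d\ge0}\{8\Delta_k|S_k^\pm(d)|-\Delta_k^2d\},\qquad W_0=W_{K+1}=0.$$
This is a convex function of $\varepsilon$. A Brownian bridge crosses the line $a+a't$, where $a,a'>0$, with probability at most $e^{-2aa'}$. Hence
$$\mathbb P\{W_k(\varepsilon)>w\}\le\mathbb P\{W_k(2\varepsilon)>w\}\le4e^{-w/128}.\tag{8}$$
On $\mathcal E$ the block means are at most $\gamma\Delta_k$ in absolute value. So $W_k\le C\log n$, and the interval $I$ between $\tau_k$ and any $t\in\mathcal H_k$ satisfies
$$8\Delta_k\Big|\sum_{i\in I}\varepsilon_i\Big|\le W_k+2\Delta_k^2|I|.\tag{9}$$

Call $t\in\mathcal H_k$ *accurate* if $|t-\tau_k|\le W_k/\Delta_k^2$. On $\mathcal E$, a point of $\widehat T_s\cap\mathcal H_k$ whose neighbors lie in $\mathcal H_{k-1}$ and $\mathcal H_{k+1}$ is accurate. Indeed, (5) and (6) force $|\sum_I\varepsilon_i|\ge(1/2-\gamma)\Delta_k|I|$, and (9) applies. In particular, the points $\widehat\tau_k$ of $\widehat T_K$ are accurate.

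Call $k$ *rigid* if (6) has the same unique minimizer over $\mathcal H_k$ for all $g,g'$ within $\Delta_k/4$ of $\beta_{k-1},\beta_k$. Rigid indices stop the influence of an extra point, as in disagreement percolation (van den Berg and Maes 1994). Let $k^-$ be the largest rigid index at most $k-4$, or $0$ if there is none. Let $k^+$ be the smallest rigid index at least $k+5$, or $K+1$ if there is none. With the convention $\infty\cdot0=0$, define
$$\mathcal L_k=\sum_{j=k^-}^{k^+}(\Delta_j^2|\widehat\tau_j-\tau_j|+M^2),\qquad \mathcal W_k=\sum_{j=k^-}^{k^+}(W_j+M^2+1).$$
On $\mathcal E$ we have $\mathcal L_k\le\mathcal W_k$.

**Lemma 2.** *There is $c_1=c_1(M)>0$ such that $\mathbb Ee^{c_1\mathcal W_k}\le C$ for all $k$.*

**Proof.** We first show that each $k$ is rigid with probability at least an absolute constant. Let $0\le r\le\Delta_k^{-2}$. The point $\tau_k+r$ is the common minimizer if two independent Gaussian random walks, one on each side of it, stay positive. Their drifts are at least $-\Delta_k$ for the first $r$ steps and at least $\Delta_k/4$ afterwards. If $\Delta_k>1$, take $r=0$.

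If $\Delta_k\le1$, each walk stays positive with probability at least $c\Delta_k$. To see this, require the first step to exceed 1 and embed the rest in a Brownian motion. By scaling and reflection, a Brownian motion started at 1 with drift $-\Delta_k$ survives for time $\Delta_k^{-2}$ and ends above $1/\Delta_k$ with probability at least $c\Delta_k$. With drift $\Delta_k/4$, it then survives forever with probability at least $1-e^{-1/2}$. Summing the disjoint events over $r$ proves the claim.

The pairs $(W_j,\mathbf 1\{j\text{ rigid}\})$ are independent. By (8), $\mathbb E[e^{c_1(W_j+M^2+1)};\,j\text{ not rigid}]\le1-c$ for small $c_1$. Summing two geometric series finishes the proof. ∎

Write $\mathrm{ss}(I)=\sum_{i\in I}(Y_i-\bar Y_I)^2$.

**Lemma 3.** *On $\mathcal E$, let $t\in\mathcal H_k$ be accurate. As $r$ ranges over $(\tau_k+H_k,\tau_{k+1}+H_{k+1}]$, the difference $\mathrm{ss}(t,r]-\mathrm{ss}(\tau_k,r]$ varies by at most $\gamma W_k$. The mirror statement also holds.*

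**Proof.** Let $I$ be the interval between $t$ and $\tau_k$, with length $d$, and let $I'=(t\vee\tau_k,r]$. Then $|I'|\ge H_k/2$. Put $e=\bar Y_I-\beta_k$ and $e'=\bar Y_{I'}-\beta_k$. Up to a fixed sign, the difference equals
$$\mathrm{ss}(I)+d(e-e')^2-d^2(e-e')^2/(d+|I'|).$$
We have $d|e|\le2W_k/\Delta_k$ by (9), and $|e'|\le CA^{-1/4}\Delta_k$ by $\mathcal E$ and (5). So the display differs from $\mathrm{ss}(I)+de^2$ by at most $CA^{-1/4}W_k+CW_k^2/(\Delta_k^2H_k)\le\gamma W_k/2$. ∎

Fix $s$. Call $k$ *missed* if $\widehat T_s\cap\mathcal H_k$ is empty. Otherwise let $t_k$ be a point of $\widehat T_s$ nearest to $\tau_k$. All other points are *extra*. A segment is *touched* if it contains an extra point or has a missed end. For $s=K+u$ with $u\ge1$, Lemma 1 gives exactly $u$ extra points on $\mathcal E$. Put
$$G_u=R(\widehat T_K)-R(\widehat T_{K+u}),\qquad \Sigma_u=\sum_{k\text{ touched}}\mathcal L_k .$$

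**Lemma 4.** *Almost surely on $\mathcal E$:*

*(i) For every $s$, the vector $v=\widehat\mu_s-\widehat\mu_K$ vanishes outside $\mathcal A=\bigcup_{k\text{ touched}}(\widehat\tau_{k^-},\widehat\tau_{k^+}]$.*

*(ii) For $s=K+u$, we have $D_s\ge G_u$. If $G_u\ge25\Sigma_u$, then $E_s\ge D_s/2$.*

**Proof.** (i) Take a piece of $\widehat T_K$ outside $\mathcal A$. Let $k$ and $j$ be the nearest touched segments to its left and right. The piece lies between $\widehat\tau_{k^+}$ and $\widehat\tau_{j^-}$, where we use $0$ or $n$ if $k$ or $j$ does not exist. Rigidity and (5) show that both points belong to $\widehat T_s$. Between them, the two partitions are optimal and have equal size. They coincide, because distinct partitions almost surely have distinct losses.

(ii) Let $d_k$ be the jump of $\widehat\mu_K$ at $\widehat\tau_k$, and let
$$V_k=\sum_{i>\widehat\tau_k}v_i=\sum_{i\le\widehat\tau_k}(Y_i-\widehat\mu_{s,i}).$$
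We claim that $d_kV_k\le0$. Say $d_k>0$. If $\widehat\tau_k\in\widehat T_s$, then $V_k=0$. Otherwise $\widehat\tau_k$ cuts a piece $(a,a']$ of $\widehat T_s$. The mean of $Y$ on $(a,\widehat\tau_k]$ is at most the midpoint of the two adjacent levels of $\widehat\mu_K$. This follows from (6) if $a\ge\widehat\tau_{k-1}$, and from (5) otherwise. Likewise, the mean on $(\widehat\tau_k,a']$ is at least that midpoint. Hence $V_k\le0$.

It follows that
$$G_u=\|\widehat\mu_s\|^2-\|\widehat\mu_K\|^2=D_s+2\sum_kd_kV_k=D_s-2\sum_k|d_kV_k|\le D_s .$$
Let $\widetilde\mu$ have levels $\beta_k$ and change-points $\widehat\tau_k$. By (5),
$$|\langle v,\widehat\mu_K-\widetilde\mu\rangle|\le2\gamma\sum_k\Delta_k|V_k|\le2\gamma D_s.$$
Also $\|(\widetilde\mu-\mu')\mathbf 1_{\mathcal A}\|^2\le\Sigma_u$. Thus $E_s\ge(1-4\gamma)D_s-2\sqrt{D_s\Sigma_u}$, which proves (ii). ∎

**Lemma 5.** *Let $x\ge4$, and let $X_1,\dots,X_N$ be jointly Gaussian standard normal variables with correlations $0\le r_{ij}\le e^{-c|i-j|/x}$. Then $\mathbb P(\max_iX_i^2\ge x)\ge c'\min(1,Nx^{-1/2}e^{-x/2})$.*

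**Proof.** Let $\bar\Phi$ be the normal tail and $p=\bar\Phi(\sqrt x)$. Conditioning on the smaller variable gives
$$\mathbb P(X_i,X_j\ge\sqrt x)\le2p\,\bar\Phi\big(\sqrt{x(1-r_{ij})/(1+r_{ij})}\big).$$
This is at most $Cp^2$ when $r_{ij}\le1/x$. At the other $O(x\log x)$ lags it is at most $2pe^{-c''\min(|i-j|,x)}$, and these terms sum to $O(p)$. The number of exceedances has mean $Np$ and second moment $O(Np+N^2p^2)$. Apply the Cauchy–Schwarz inequality. ∎

The last lemma bounds the probability of a repair. Its factor $b^{1/4}$ will be compared with the factor $b^{1/2}$ that Lemma 5 gives for ordinary splits.

**Lemma 6.** *Fix $\rho,\eta\in(0,1)$, and let $A$ and then $b$ be large. Let $\Delta>0$, $h=b/\Delta^2$ and $N_\pm\ge Ah$. Observe $Y_i=\Delta\mathbf 1(i>0)+\varepsilon_i$ on $(-N_-,N_+]$, with i.i.d. $N(0,1)$ errors. Let $Q(\cdot)$ be the residual sum of squares with the listed change-points. Put $y=10\log b$ and $\ell=\lceil\Delta^{-2}\rceil$, and let $\mathbb G=\ell\mathbb Z\cap[-2h/\rho^2,2h/\rho^2]$.*

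*For $x\in[b,3b]$, consider the event that there are $a,a',t'\in\mathbb G$ with $a'-a\ge\rho^2h/2$, $|t'|\ge\eta h/2$ and*
$$Q(t')\le Q(0)+y,\qquad Q(t)-Q(a,a')\ge x\quad\text{for all }t\in\mathbb G.\tag{10}$$
*Its probability is at most $C(\rho,\eta)\,y^6b^{1/4}e^{-x/2}$.*

**Proof.** *Step 1: few pairs $(a,a')$ are possible.* The grid has $O(b)$ points. Outside an event of probability $Cb^{9/2}e^{-(x+y)/2}\le Ce^{-x/2}$, we have $\|P_{0,a,a',t}\,\varepsilon\|^2\le x+y$ for all grid points. This squared norm equals $\|P_0\varepsilon\|^2+Q(0)-Q(0,a,a',t)$. So (10) gives
$$\|P_0\varepsilon\|^2\le y,\qquad Q(0)-Q(a,a')\le x+y,\qquad Q(a,a')-Q(0,a,a',t)\le y.\tag{11}$$

Let $g=P_{a,a'}Y$, with levels $g_1,g_2,g_3$, and put $\psi(t)=\|g-P_tg\|^2$. By (10), $\psi(a),\psi(a')\ge x$. By (11), $\|P_{a,a',t}Y-g\|^2\le y$, so
$$\sqrt{\psi(t)}\le\{Q(t)-Q(a,a')+y\}^{1/2}+\sqrt y.$$
Hence $\psi(0),\psi(t')\le x+C\sqrt{by}$.

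For a grid point $t\notin[a,a']$, the levels of $P_tg$ differ by at least $\Delta/2$, because $N_\pm\ge Ah$ and $\|P_{a,a'}\varepsilon\|^2\le4b$. Moving $t$ to the nearer end of $[a,a']$ therefore lowers $\psi$ by at least $\Delta^2/4$ times the distance. So the points of $[a,a']$ nearest to $0$ and to $t'$ are at least $\eta h/4$ apart, and both satisfy $\psi\le x+C\sqrt{by}$. On $[a,a']$ the function $\psi$ is a minimum of affine functions, hence concave. It follows that
$$\psi(a),\ \psi(a')=x+O(\sqrt{by}).$$

Put $d=a'-a$, $w_-^2=1/d+1/(N_-+a)$ and $w_+^2=1/d+1/(N_+-a')$. Then $|g_2-g_1|=w_-\sqrt{\psi(a')}$ and $|g_3-g_2|=w_+\sqrt{\psi(a)}$. The jump of $P_0g$ is
$$\alpha(a)(g_2-g_1)+\alpha(a')(g_3-g_2),\qquad \alpha(t)=1-|t|/N_{\operatorname{sign}t}.$$
By (11), $\|P_0g-\mathbb EY\|\le2\sqrt y$, so this jump is $\Delta\{1+O(\sqrt{y/b})\}$. Its two terms are $O(\Delta/\rho)$, and the ratio of their absolute values tends to one as $A$ and $b$ grow. Both terms are therefore positive, and
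$$\alpha(a)w_-+\alpha(a')w_+=\Delta x^{-1/2}\{1+O(\sqrt{y/b})\}.\tag{12}$$
For large $A$, the logarithm of the left side increases in $a$ and decreases in $a'$, at rate at least $1/(4d)$. Given one endpoint, (12) leaves at most $C\sqrt{by}$ grid values for the other.

*Step 2: the probability of the gain.* Fix such a pair and put $r=\min(|a|,|a'|)/\ell$. The vector $X=(P_{0,a,a'}-P_0)\varepsilon$ must satisfy $\|X\|^2\ge x$. If $r=0$, it is one-dimensional, and this has probability at most $Cb^{-1/2}e^{-x/2}$.

If $r\ge1$, then $X$ is a standard normal vector in a plane. Let $e$ be the unit CUSUM vector that adds $0$ to the partition $\{a,a'\}$. Then $\|P_0e\|^2\le r\ell(1/N_-+1/N_+)\le1/2$, and (11) gives $\langle e,Y\rangle^2\le y$. Given $P_0\varepsilon$, this confines $X$ to a strip of width $C\sqrt y$. Such a strip contains at most a fraction $C(y/b)^{1/4}$ of any circle of radius at least $\sqrt x$. The two requirements thus have joint probability at most $C(y/b)^{1/4}e^{-x/2}$.

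*Step 3: a ballot estimate.* Condition on $P_{0,a,a'}Y$, with $\|P_0\varepsilon\|^2\le y$ and $\langle e,Y\rangle^2\le y$. By (10) and (11), we need $Q(t)\ge Q(0)-y$ on $\mathbb G$. We show that this has conditional probability at most $Cy^4/r$.

Let $\bar g$ be the midpoint of the levels of $P_0Y$, whose jump is at least $\Delta/2$. Put $B(t)=\sum_{0<i\le t}(Y_i-\bar g)$ for $t\ge0$, and $B(t)=\sum_{t<i\le0}(\bar g-Y_i)$ for $t<0$. By (6), we need $B(t)\ge-y/\Delta$ on $\mathbb G$.

If $0<a<a'$, the bound on $\langle e,Y\rangle$ gives $B(a)\le\sqrt{2ya}-a\Delta/4$. Hence $r\le a\Delta^2\le Cy$, and there is nothing to prove. The case $a<a'<0$ is symmetric.

If $a<0<a'$, the same bound gives $B(a)/|a|+B(a')/a'\le\sqrt{2y/(r\ell)}$. Each term is at least $-y/(\Delta r\ell)$, so each is at most $Cy/\sqrt{r\ell}$. On the grid between $0$ and either endpoint, $B/\sqrt\ell$ is therefore a standard Gaussian bridge with $N\ge r$ steps, ending at some $z\le CNy/\sqrt r$. The two bridges are independent, and each must stay above $-y$.

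Interpolate a bridge by Brownian bridges. If it stays above $-y$, the interpolation stays above $-2y$ with probability at least $1-Ne^{-2y^2}\ge1/2$. By reflection, the discrete bridge thus stays above $-y$ with probability at most
$$2\{1-e^{-4y(2y+z)/N}\}\le Cy^2/\sqrt r.$$
This proves the claim. Multiplying the bounds from the three steps and summing over $r\le Cb$ proves the lemma. ∎

## C Proof of Theorem 2

All deterministic statements in this section are made on $\mathcal E$.

### C.1 Too few change-points

By Lemma 2, with probability at least $1-C/n$ we have $\max_k\mathcal W_k\le C\log n$, and hence $k^+-k^-\le C\log n$. Write $Z_{(j)}$ for $Z_I$ on segment $j$. With the same order of probability, every sum of at most $C\log n$ consecutive $Z_{(j)}^2$ is at most $C'\log n$. By (9), the squared distance between $\widehat\mu_K$ and $\widetilde\mu$ on the $j$th piece is at most $C(Z_{(j)}^2+W_j+W_{j+1})$.

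Let $s<K$, and let $q\ge1$ indices be missed. There are fewer than $q$ extra points, so at most $3q$ segments are touched. On $\mathcal A$, the squared distance from $\widehat\mu_K$ to either $\mu$ or $\mu'$ is therefore at most $Cq\log n$.

Around each missed $\tau_k$, the fit $\widehat\mu_s$ is constant on an interval extending $\lfloor H_k\rfloor+1$ indices to each side. Hence $\|(\widehat\mu_s-\mu)\mathbf 1_{\mathcal A}\|^2\ge q\sqrt A\log n/2$. For large $A$, Lemma 4(i) gives
$$D_s\ge q\sqrt A\log n/4,\qquad E_s\ge D_s-2\sqrt{D_s\,Cq\log n}\ge D_s/2.$$
This proves (i).

### C.2 Too many change-points: first bounds

By Lemma 4(ii), it suffices to prove that $G_u\ge25\Sigma_u$, and that $G_u$ satisfies the lower bounds claimed for $D_{K+u}$. Put $\eta=1/50$. We choose $\theta$ small, $L$ large, $\delta$ small, $\rho$ small and $A$ large, in that order.

Suppose that $s\ge K$ and segments $k-1,k,k+1$ are untouched. Then $t_k$ and $t_{k+1}$ are accurate. Each of the following moves alters the fit only on $(t_{k-1},t_{k+2}]$.

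- **Split** (one more point). Insert a point $t$ of segment $k$ outside $\mathcal H_k\cup\mathcal H_{k+1}$. By Lemma 3, this gains at least $\chi_k(t)^2-\gamma(W_k+W_{k+1})$. Here $\chi_k(t)$ is the CUSUM of $(\tau_k,t]$ and $(t,\tau_{k+1}]$.
- **Spike** (one more point). If $0<i-\tau_k\le\Delta_k^{-2}$, replace $t_k$ by $i-1$ and $i$. By (6) and (9), this gains at least $(|\varepsilon_i|-2)_+^2-C(W_k+1)$. There is a mirror move at $\tau_{k+1}$.
- **Bump** (two more points). Isolate an index $i$ in the middle third of segment $k$. By (5), this gains at least $(|\varepsilon_i|-1)_+^2$.

The $\chi_k(t)$ are standard normal, with correlations $e^{-|\phi(t)-\phi(t')|}$, where $\phi(t)=\frac12\log\{(t-\tau_k)/(\tau_{k+1}-t)\}$. This is the Ornstein–Uhlenbeck time change behind the theorem of Darling and Erdős (1956). The *geometric splits* $t=\tau_k+8^r\lceil1+H_k\rceil\le\tau_k+\lambda_k/2$, $r\ge0$, have correlations at most $8^{-|r-r'|/2}$. Their number is at least $c\nu_k$, where $\nu_k=\log\{\lambda_k/(1+H_k)\}\ge1$.

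By Lemma 2 and Markov's inequality,
$$\sum_ke^{c_1\mathcal W_k}\le(K+1)(\log n)^\theta$$
outside an event of probability $C(\log n)^{-\theta}$. Jensen's inequality then gives, for all $u$,
$$\Sigma_u\le c_1^{-1}u\log\{1+(K+1)(\log n)^\theta/u\}.\tag{13}$$

The middle thirds contain at least $n/4$ indices. By a binomial tail bound, with probability at least $1-C/n$, the $j$th largest $\varepsilon_i^2$ among them exceeds $\log(n/j)$ for all $j\le cn$. Adding bumps to $\widehat T_K$, and using monotonicity for large $u$, gives
$$G_u\ge cu\log(en/u)\qquad(u\ge2),\tag{14}$$
with an absolute constant $c$.

*The case $u\ge2$ and $K+1\le u(n/u)^\theta$.* Since $(K+1)\log n\le n$,
$$(K+1)(\log n)^\theta/u\le(n/u)^{3\theta}(\log n)^{-\theta}.$$
So (13) gives $\Sigma_u\le3\theta c_1^{-1}u\log(en/u)$. By (14), this is at most $G_u/25$ for small $\theta$.

*The case $u=1$ and $K+1\le(\log n)^\theta$.* Every $\mathcal W_k$ is at most $2\theta c_1^{-1}\log\log n$. Take a longest segment $k$. If $\Delta_k^{-2}\le\sqrt n$, then $\nu_k\ge\frac13\log n$. Slepian's comparison with constant correlation $1/2$ then gives a geometric split with $\chi_k^2\ge\frac14\log\log n$, with probability at least $1-(\log n)^{-c}$. Otherwise some spike has $\varepsilon_i^2\ge\frac12\log n$, with at least that probability. In both cases $G_1\ge\frac15\log\log n\ge25\Sigma_1$ for small $\theta$, and $G_1\ge c\Lambda$.

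### C.3 The gain that every extra point must achieve

Group the remaining values of $u$ into ranges $m\le u<2m$, where $m$ is a power of two. Fix one range and put $b=\log\{(K+1)/m\}$. Then $\theta\log\log n\le b\le\log n$.

Say that segment $k$ makes a *$q$-offer of size $x$* if one of the above lower bounds, for a move using $q$ more points, is at least $x$. This event depends only on the errors in segments $k-1,k,k+1$. Define
$$N_k=\log\lambda_k+\Delta_k^{-2}+\Delta_{k+1}^{-2},\qquad p_k^{(1)}(x)=1\wedge N_ke^{-x/2},\qquad p_k^{(2)}(x)=1\wedge\lambda_ke^{-x/2}.$$
We claim that, for $b\le x\le Lb$,
$$\mathbb P(k\text{ makes a }q\text{-offer of size }x)\ge e^{-\delta b}p_k^{(q)}(x).\tag{15}$$
Put $x'=x+\delta b$. For $q=2$, use a bump with $\varepsilon_i^2\ge x'$. For $q=1$, note that $N_k\le Cb\max(\nu_k,\Delta_k^{-2},\Delta_{k+1}^{-2})$.

If $\nu_k$ is the largest term, apply Lemma 5 to the geometric splits at level $x'$. By (8), the event $\gamma(W_k+W_{k+1})>\delta b$ has probability at most $e^{-Lb}$ for large $A$, and can be discarded.

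If $\Delta_k^{-2}$ is the largest term, let $p=\mathbb P(\sqrt{x'}\le\varepsilon_1\le\sqrt{x'}+1)$. Changing one error by $O(\sqrt b)$ changes $W_k$ by $O(\sqrt b)$. Given a spike in this range, we therefore have $W_k\le b^{2/3}$ with probability at least $1/2$. Bonferroni's inequality over $\lfloor\min\{\Delta_k^{-2},1/(4p)\}\rfloor$ indices gives (15). The remaining term is symmetric.

Define $x_1$ and $x_2$ by
$$\sum_kp_k^{(q)}(x_q)=me^{2\delta b}.$$
Then $x_q\ge2(1-2\delta)b$.

We also need a more precise threshold,
$$x_0=2b+\log b-4\log\log b.$$
Take $\lceil b\rceil$ equally spaced splits across the middle third of segment $k$. Their CUSUMs are independent of $W_k$ and $W_{k+1}$, because the blocks were centered. Lemma 5, together with $\mathbb P\{\gamma(W_k+W_{k+1})\le1\}\ge1/2$, gives a 1-offer of size $x_0$ with probability at least
$$c\sqrt b\,e^{-x_0/2}=ce^{-b}\log^2b.$$

Apply Chernoff's bound within a residue class of $k$ modulo 3. Outside an event of probability $3e^{-cm\log^2b}$, there are at least $20m$ segments making each of the following: a 1-offer of size $x_0$, a 1-offer of size $x_1\wedge Lb$, and a 2-offer of size $x_2\wedge Lb$. Applying disjoint offers to $\widehat T_K$ gives
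$$G_u\ge ux_0\ge2ub.\tag{16}$$
In particular, $G_1\ge c\Lambda$ when $m=1$.

From now on, $q=2$ is considered only if $m\ge2$. If some $x_q\ge Lb$, then $G_u\ge uLb/3$, while (13) gives $\Sigma_u\le3ub/c_1$. This suffices for large $L$. We may therefore assume that $x_q<Lb$.

The following **exchange principle** now applies to $T=\widehat T_{K+u}$. Let $T'$ differ from $T$ only within $(t_{k-3},t_{k+4})$, for some $k$. Then
$$R(T')-R(T)\ge\begin{cases}\max(x_0,x_1),&|T'|=|T|-1,\\ \max(2x_1,x_2),&|T'|\le|T|-2,\ m\ge2.\end{cases}\tag{17}$$
Indeed, the touched segments and the modification block at most $6m+9$ offers of each kind. Two disjoint offers of each kind remain. If (17) failed, applying one or two of them to $T'$ would contradict the optimality of $T$.

### C.4 Few touched segments carry a large location error

Call a touched segment *heavy* if $\mathcal L_k>2\eta b$. We cover this possibility by events that do not depend on $u\in[m,2m)$. Lemma 2 and (8) give $c_2=c_2(M)\in(0,1)$ such that
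$$\mathbb P\Big\{\mathcal W_k+\sum_{j=k-3}^{k+4}W_j(2\varepsilon)>\eta b/2\Big\}\le Ce^{-c_2b}.\tag{18}$$
Take $\delta\le\min(c_2/10,\eta/16)$.

**Exceptional segments.** At most $2me^{2\delta b}$ indices $j$ have $p_j^{(q)}(x_q)=1$ for some $q$. Among segments within distance 5 of them, the expected number with $\mathcal W_k>\eta b$ is at most $Cme^{(2\delta-c_2)b}$.

Every other index has $N_j\le e^{Lb/2}$, and also $\lambda_j\le e^{Lb/2}$ if $m\ge2$. For these indices, $\mathbb P(\Omega_j>3Lb)\le e^{-2b}$. The expected number of segments within distance 5 of such a large $\Omega_j$ is at most $Cme^{-b}$.

Now let $k$ be a touched segment with neither kind of index within distance 5. Put
$$h_j=b/\Delta_j^2,\qquad J_j=\{t:|t-\tau_j|\le h_j/\rho^2\}\subset\mathcal H_j .$$
For $|j-k|\le5$, Lemma 1 places $t_j$ and $\widehat\tau_j$ within $360Lh_j$ of $\tau_j$, and hence in $J_j$. Call a point *remote* if it lies in no $J_j$. Let $t_{\rm L}$ be the last point of $T$ in $J_{(k-2)\vee0}$, and $t_{\rm R}$ the first in $J_{(k+3)\wedge(K+1)}$.

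**Five cases.** We use the first case that applies to define a smaller partition $T'$.

1. For some $k-2\le j\le k+3$, a piece of length at most $\rho^2h_j$ has an endpoint $t\in J_j$. Delete $t$.
2. Some segment $j$ with $|j-k|\le2$ contains at least two remote points. Delete the last two.
3. There are at least two extra points in $(t_{\rm L},t_{\rm R})$. Replace all points in that range by $\tau_{k-1},\dots,\tau_{k+2}$.
4. The only extra point in $(t_{\rm L},t_{\rm R})$ is remote. Delete it.
5. The only extra point in $(t_{\rm L},t_{\rm R})$ lies in $J_j$, with $j\in\{k,k+1\}$. Replace it and $t_j$ by $\tau_j$.

Let $\Pi=P_{T\cup T'}-P_{T'}$. By (17), $\|\Pi Y\|^2\ge R(T')-R(T)\ge x$, with $x$ as in the table. The last row is justified below.

| Case | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $x$ | $x_1$ | $x_2$ | $2x_1$ | $x_1$ | $x_1$ |
| Choices of classes | $b^CN_j$ | $b^C\lambda_j$ | $b^C$ | $CN_k$ | $b^C$ |

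*The signal is negligible.* In Case 1, $\|\Pi\mu\|\le2\Delta_j\rho\sqrt{h_j}=2\rho\sqrt b$. In the other cases, subtract from $\mu$, on each new piece of $T'$, the level of the corresponding segment. This does not change $\Pi\mu$. Among the affected pieces of $T\cup T'$, the remainder is nonzero on at most two. Each of these overhangs some $\tau_i$ by at most $360Lh_i$ and has length at least $h_i/\rho^2$. So $\|\Pi\mu\|\le720L\rho\sqrt b$ in every case. For small $\rho$, some unit vector $f$ in the range of $\Pi$ thus satisfies
$$\langle f,\varepsilon\rangle\ge z+1,\qquad z=\sqrt{x-\delta b}.\tag{19}$$

*Counting the directions.* A *class* consists of the intervals with length in $[2^r,2^{r+1})$ and endpoints within $4\rho^{-4}2^r$ of a given anchor. The vector $f$ is a combination of the indicators of at most $C(\rho)$ disjoint intervals. Once their classes are specified, such unit vectors have $\epsilon$-covering number at most $(C/\epsilon)^C$, by rounding endpoints and coefficients. Outside Case 1, any relevant piece of $T$ with an endpoint in $J_i$ can be anchored at $\tau_i$. The counts in the table arise as follows.

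- In Case 1, anchor both pieces at $t$, in at most $CbN_j$ ways. The short piece has $O(b)$ possible scales. So does the other piece if $m\ge2$. If $m=1$, its length is comparable to $\lambda_{j-1}$ or $\lambda_j$.
- In Case 2, $m\ge2$. Anchor the first two pieces at the first deleted point, in at most $\lambda_j$ ways, and the third at $\tau_{j+1}$. Each has $O(b)$ scales.
- In Case 3, $m\ge2$. There are $O(\rho^{-4})$ pieces, and no two consecutive points are remote. Every piece is anchored at some $\tau_i$ and has $O(b)$ scales.
- In Case 4, the anchors are $\tau_k$ and $\tau_{k+1}$. The longer piece has length comparable to $\lambda_k$, and the shorter has $O(\log\lambda_k)$ scales.
- In Case 5, the anchor is $\tau_j$. The outer pieces have $O(1)$ scales and the inner pieces have $O(b)$.

*Near-orthogonality.* In Cases 1, 2 and 4, for every $1\le i\le K$ and every interval $I$ with endpoint $\tau_i$,
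$$|\langle f,\mathbf 1_I\rangle|\le4\rho(h_i+|I|)/\sqrt{h_i}.\tag{20}$$
In Case 5 this holds for $i\ne j$. To prove it, let a piece $I'$ meet $I$ and have an endpoint outside $J_i$. Then $|I|+|I'|\ge h_i/\rho^2$, so
$$|I\cap I'|/\sqrt{|I'|}\le|I|/\sqrt{\max(|I|,|I'|)}\le2\rho|I|/\sqrt{h_i}.$$
There are at most four pieces, and all have such an endpoint, except in Case 1 with $i=j$. There $\|f\|_1\le2\rho\sqrt{h_j}$, which also gives (20).

For small $\rho$, (20) implies $W_i(2zf)\le\delta b$. Convexity then gives $W_i(\varepsilon+zf)\le W_i(2\varepsilon)+\delta b$. The shift by $zf$ affects only indices $k-3\le i\le k+4$, so it leaves $k^\pm$ unchanged. For every Borel set $F$, the Gaussian change of measure gives
$$\mathbb P(\langle f,\varepsilon\rangle\ge z,\ \varepsilon\in F)\le e^{-z^2/2}\,\mathbb P(\varepsilon+zf\in F).$$
With (18), we obtain for each fixed $f$ in Cases 1, 2 and 4
$$\mathbb P(\langle f,\varepsilon\rangle\ge z,\ \mathcal W_k>\eta b)\le Ce^{-z^2/2-c_2b}.$$
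In Case 5 the same bound holds with $\mathcal W_k-W_j$ in place of $\mathcal W_k$. In Case 3 we use only the tail bound $e^{-z^2/2}$.

For each choice of classes, take a $b^{-2}$-net of size $b^C$ among the possible vectors $f$. Dudley's bound and Gaussian concentration show that $\langle\cdot,\varepsilon\rangle$ varies by more than 1 on some ball of these nets with probability at most $e^{-b^3}$. Now apply (19) and the table, and sum over $k$. Including the exceptional segments, the expected number of segments covered so far is at most
$$b^Cme^{(3\delta-c_2)b}+b^Cme^{-(1-5\delta)b}\le me^{-\delta b}.\tag{21}$$

**Repairs.** Any remaining heavy segment is in Case 5 and has $|\widehat\tau_j-\tau_j|>\eta h_j$. Here $T$ has consecutive points $t_{j-1}<a<a'<t_{j+1}$, with $a,a'\in J_j$ and $a'-a>\rho^2h_j$. The points $t_{j\pm1}$ and $\widehat\tau_{j\pm1}$ are accurate.

Let $Q$ be the residual sum of squares on $(\tau_{j-1},\tau_{j+1}]$, and put $\zeta_0=\gamma(W_{j-1}+W_{j+1})$. By Lemma 3, (17) and the optimality of $\widehat T_K$,
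$$Q(\widehat\tau_j)\le Q(\tau_j)+\zeta_0,\qquad Q(t)-Q(a,a')\ge x_0-\zeta_0\quad\text{for all }t\in\mathcal H_j.$$

Center the grid of Lemma 6 at $\tau_j$. Center the errors within each grid cell, and let $\Xi$ be $\Delta_j$ times the largest absolute partial sum within a cell. Then $\mathbb P(\Xi>w)\le Cbe^{-w^2}$. All the fitted jumps involved are $O(\Delta_j)$, by (5) and $\Omega_j\le3Lb$. So (6) is affine on each cell, up to an error of at most $C\Xi$. We can therefore round $a$, $a'$ and $\widehat\tau_j$ to adjacent grid points, at the price of replacing $\zeta_0$ by $\zeta=\zeta_0+C\Xi$.

Thus the event of Lemma 6 occurs with $x=x_0-\zeta$ and with $\zeta$ in place of $y$. Call this event $\mathcal C_j$. It depends only on segments $j-2,\dots,j+1$.

The variable $\zeta$ is a function of centered blocks. It is therefore independent of all differences of $Q$ between grid partitions. Also $\mathbb Ee^\zeta\le e^{C\sqrt{\log b}}$. Given $\zeta\le y$, apply Lemma 6. Given $\zeta>y$, use the bound $Cb^2e^{-(x_0-\zeta)/2}$, which holds because $Q(\tau_j)-Q(a,a')$ is bounded by a chi-square variable with at most two degrees of freedom. Averaging over $\zeta$ gives
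$$\mathbb P(\mathcal C_j)\le b^{1/4+o(1)}e^{-x_0/2}\le b^{-1/5}e^{-b}.\tag{22}$$
The number of events $\mathcal C_j$ that occur has mean at most $mb^{-1/5}$, and variance at most seven times its mean. Each event accounts for at most two heavy segments.

### C.5 Conclusion

Apply Markov's inequality with (21), and Chebyshev's inequality with (22). Outside an event of probability $C(e^{-\delta b}+b^{-1/5}/m)$, every $u\in[m,2m)$ has at most $\eta m/L$ heavy segments. By Lemma 2, for large $L$, we also have $\sum_k\mathcal W_k\mathbf 1(\mathcal W_k>Lb)\le\eta mb$ outside an event of probability $Ce^{-b}$. By (16),
$$\Sigma_u\le2\eta bu+Lb\cdot\eta m/L+\eta mb\le4\eta bu\le G_u/25.$$

It remains to sum the failure probabilities over $m$. The terms $e^{-\delta b}$ form a geometric series with sum $O\{(\log n)^{-\delta\theta}\}$. The other terms are $O(b^{-1/5}/m)$. Splitting at $m=\sqrt{K+1}$ bounds their sum by $C\{\log(K+1)\}^{-1/5}$. These ranges occur only if $K+1\ge(\log n)^\theta$, so the total is at most $C\Lambda^{-c}$. This proves (ii). ∎

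## D Proof of Theorem 1

Let $\varepsilon'=Y'-\mu'$. Then
$$\mathrm{CV}(s)-\mathrm{CV}(K)=E_s-2\langle\varepsilon',\widehat\mu_s-\widehat\mu_K\rangle .$$
Given $Y$, this is $N(E_s,4D_s)$. If $E_s\ge D_s/2$, it is nonpositive with probability at most $e^{-D_s/32}$.

On the event of Theorem 2(i), these bounds sum to at most $1/n$ over $s<K$. On the event of Theorem 2(ii), their sum over $s>K$ is at most
$$e^{-c\Lambda}+\sum_{2\le u\le n}e^{-cu\log(en/u)}\le Ce^{-c'\Lambda}.$$
This proves (3) for sample-splitting. The same comparisons hold with the halves exchanged. Adding them proves (3) for the two-fold criterion. ∎

## E Proof of Proposition 1

In both parts $\sigma=1$ and $\mu'=\mu$.

**(i)** Take $\log^5n\le\lambda_k\le2\log^5n$. Define $z$ by $Ke^{-z^2/2}=\log^{-10}n$, so that $z^2\sim2\log n$, and let $\beta_k=2zk$. The sets $\mathcal H_k$ have bounded size. On $\mathcal E$, a piece running from $\mathcal H_k$ to $\mathcal H_{k+1}$ has level $\beta_k+O(\log^{-2}n)$.

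Let $F_k$ be the event that $\varepsilon_{\tau_k}\in[z+1/z,\,z+2/z]$ and that all other errors in $\bigcup_j\mathcal H_j$ have absolute value at most $z-1/z$. The latter requirement has probability tending to one. The events $F_k$ are disjoint, and $\sum_k\mathbb P(F_k)\ge c\log^{-21/2}n$.

On $F_k\cap\mathcal E$, (6) gives $\widehat\tau_k=\tau_k-1$ and $\widehat\tau_j=\tau_j$ for $j\ne k$. The partition $T^\circ=\widehat T_K\cup\{\tau_k\}$ lowers $R$ by at least $z^2-6$. If the extra point of $\widehat T_{K+1}$ lies in segment $j$, the same argument gives $t_i=\widehat\tau_i$ for $i\notin\{j,j+1\}$. This leaves $O(\log^5n)$ candidates $T$ for each $j$.

If $|j-k|\ge3$, the gain of a candidate is bounded by a chi-square variable with at most three degrees of freedom, independent of $\varepsilon_{\tau_k}$. The probability that any of these variables reaches $z^2-6$ is $O(K\log^5n\cdot ze^{-z^2/2})=o(1)$.

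If $|j-k|\le2$, write $Y=\mu^\circ+\varepsilon^\circ$, where $\varepsilon^\circ$ is $\varepsilon$ with coordinate $\tau_k$ set to zero. The change-points of $\mu^\circ$ are $T^\circ$, and its jumps are at least $z-2/z$. For a candidate $T\ne T^\circ$, put $P=P_{T\cup T^\circ}$. Then $R(T)\le R(T^\circ)$ implies
$$z/2\le\|(P-P_T)\mu^\circ\|\le\|(P-P_T)\varepsilon^\circ\|+\|(P-P_{T^\circ})\varepsilon^\circ\|.$$
Both projections have bounded rank, so this has probability at most $n^{-c}$ for each candidate.

Hence $\widehat T_{K+1}=T^\circ$ on $F_k\cap\mathcal E$, apart from a set of probability $o\{\mathbb P(F_k)\}$, uniformly in $k$. The fitting error at $\tau_k$ then falls from about $2z$ to about $z$. Thus $E_{K+1}=-(3+o(1))z^2$ and $D_{K+1}=(1+o(1))z^2$. So (4) fails, and $\mathrm{CV}(K+1)<\mathrm{CV}(K)$ with conditional probability tending to one. Sum over $k$, and subtract $\mathbb P(\mathcal E^c)+\mathbb P(\widehat K_{\rm CV}<K)=O(1/n)$.

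**(ii)** Let $\varepsilon_i=X_i+z\omega_i$, with all variables independent. Here $X_i\sim N(0,1)$, $\mathbb P(\omega_i=1)=\mathbb P(\omega_i=-1)=n^{-2/3}$, and $\omega_i=0$ otherwise. Take $z=B\sqrt{\log n}$ for a large constant $B$. The variance tends to one. The sub-Gaussian norm is bounded, because $\mathbb Ee^{z^2\omega_i^2/(2B^2)}\to1$. Let $\beta_k=1.9zk$ and $\log^2n\le\lambda_k\le2\log^2n$.

Call $i$ an *outlier* if $\omega_i\ne0$, and *ordinary* otherwise. With probability tending to one, the following statements hold:

- outliers are more than $20\log^2n$ apart, and $1$ and $n$ are ordinary;
- $X$ satisfies the inequalities defining $\mathcal E$;
- $\varepsilon$ satisfies them after division by a constant.

An outlier at $\tau_k$ or $\tau_k+1$ is *adjacent*. It is *inward* if it points toward the other level, and *outward* otherwise. Each kind occurs $(1+o_p(1))N$ times, where $N=2Kn^{-2/3}\to\infty$.

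Lemma 1 is deterministic on $\mathcal E$, so it applies after rescaling. The levels of $\widehat\mu_K$ are $\beta_k+o(z)$. By (6), $\widehat\tau_k=\tau_k$ unless there is an inward adjacent outlier. Such an outlier passes the midpoint $0.95z$ and is assigned to the wrong side.

Now let $T$ minimize $R(T)+0.55z^2|T|$, so that $T=\widehat T_s$ for $s=|T|$. We identify $T$ in three steps. The projection of $X$ onto any $j+1$ pieces has norm at most $z\sqrt{6(j+1)}/B$, which is negligible in the comparisons below.

First, suppose that a piece contains ordinary indices from $q+1\ge2$ segments. The sum of squares of $\mu+z\omega$ about its mean on this piece is at least $q(1.9z)^2/2>1.8qz^2$. The piece contains at most $q$ outliers, and hence at most $3q$ change-points of $\mu+z\omega$. Inserting them costs at most $1.65qz^2$ in penalty, a contradiction.

Second, consider the shortest run of pieces that covers the ordinary indices of segment $k$. It contains at most one outlier. This cannot be an outward outlier of a neighboring segment, since splitting that off would gain more than $4z^2$. So $\mu+z\omega$ differs from $\beta_k$ by at most $z$ at the outlier, and equals $\beta_k$ elsewhere on the run. Suppose that the run has $j+1\ge2$ pieces. Apart from $X$, merging them costs at most $z^2/2$ if the outlier is not a piece by itself. If it is, then $j\ge2$ and merging costs at most $z^2$. Both costs are below $0.55jz^2$. Hence the run is a single piece.

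Third, every adjacent outlier is a piece by itself, since otherwise splitting it off would gain more than $0.7z^2$.

Thus $T$ is $\widehat T_K$ with every adjacent outlier isolated. Up to a small multiple of $z^2$, each inward outlier contributes $(1-1.9^2)z^2=-2.61z^2$ to $E_s$, and each outward outlier contributes $z^2$. So $E_s\le-Nz^2$ and $D_s\le3Nz^2$. Condition (4) fails, and Chebyshev's inequality gives $\mathrm{CV}(s)<\mathrm{CV}(K)$ with probability tending to one.

Finally, consider a fit with fewer than $K$ points and $q$ missed indices. By (6), it agrees with $\widehat T_K$ at every index whose two segments are untouched. It therefore differs from $\widehat\mu_K$ on $O(q)$ pieces, and $\widehat\mu_K$ has squared error $O(\log n)$ on each. The argument of Section C.1 applies with $A$ as large as we wish. The sub-Gaussian tail bound for the validation errors then gives $\mathbb P(\widehat K_{\rm CV}<K)\to0$. Hence $\mathbb P(\widehat K_{\rm CV}>K)\to1$. ∎
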